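\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb, amsmath, amsthm, mathtools, enumerate, hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\re}{\mathop{\rm Re}\nolimits}

\begin{document}

\title[Polynomial Decay and the Weiss Condition]{Polynomial Decay of Operator Semigroups and the Weiss Condition: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be the boundedly invertible generator of a bounded $C_0$-semigroup $(T(t))_{t\geq 0}$ on a Hilbert space, and let $\alpha>0$ and $1\leq p<\infty$. Wakaiki proved that $\|T(t)A^{-1}\|=O(t^{-1/\alpha})$ if and only if $(-A)^{-\alpha/p}$ satisfies the $p$-Weiss condition. We give a short proof that covers all $p$ at once. Apart from basic properties of semigroups and fractional powers, it uses only the moment inequality and Plancherel's theorem. The Borichev--Tomilov theorem, on which the earlier proof relies for $p=1$, is recovered as a corollary. For $\alpha\geq 1$, the method also yields the corresponding characterization for $\|T(t)A(I-A)^{-k}\|$ with $k\in\{1,2\}$.
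\end{abstract}

\maketitle

\section{Introduction}
Let $A$ generate a bounded $C_0$-semigroup $(T(t))_{t\geq 0}$ on a Hilbert space $X$, and suppose that $0\in\varrho(A)$. Every classical solution of the abstract Cauchy problem
\[
\begin{cases}
\dot u(t)=Au(t), & t\geq 0,\\
u(0)=x, & x\in D(A),
\end{cases}
\]
satisfies $\|u(t)\|\leq \|T(t)A^{-1}\|\,\|Ax\|$. The estimate
\begin{equation}
\label{eq:decay}
\|T(t)A^{-1}\|=O(t^{-1/\alpha})\qquad\text{as $t\to\infty$},
\end{equation}
where $\alpha>0$, therefore gives one polynomial rate of decay for all these solutions.

After the work in \cite{Batkai2006,Batty2008}, Borichev and Tomilov \cite{Borichev2010} showed that, when $i\mathbb{R}\subset\varrho(A)$, the estimate \eqref{eq:decay} is equivalent to $\|R(i\eta,A)\|=O(|\eta|^\alpha)$ as $|\eta|\to\infty$. Other rates are treated in \cite{Batty2016,Rozendaal2019}. On the open right half-plane $\mathbb{C}_+$, decay can be described by the following condition, which originates in the theory of admissible operators \cite{Weiss1991}. We need it only for bounded operators.

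\begin{definition}
Let $A$ generate a bounded $C_0$-semigroup on a Banach space $X$, and let $1\leq p<\infty$. We say that $C\in\mathcal{L}(X)$ {\em satisfies the $p$-Weiss condition for $A$} if
\[
\sup_{\lambda\in\mathbb{C}_+}(\re\lambda)^{1-1/p}\,\|CR(\lambda,A)\|<\infty .
\]
\end{definition}

Wakaiki \cite[Theorem~3.1]{Wakaiki2022} proved that \eqref{eq:decay} holds exactly when $(-A)^{-\alpha/p}$ satisfies the $p$-Weiss condition. For $p>1$, his derivation of the Weiss condition is already short: interpolation gives $\|T(t)(-A)^{-\alpha/p}\|=O(t^{-1/p})$, and one estimates the Laplace integral. For $p=1$ this loses a logarithm, and the result is quoted from \cite{Borichev2010}. The argument behind that case has three stages. A theorem of Batty and Duyckaerts \cite{Batty2008} shows that the resolvent exists on $i\mathbb{R}$ and bounds it there. The maximum principle carries the bound into $\mathbb{C}_+$. A lemma from \cite{Huang1999,Latushkin2001} on resolvent growth in strips then exchanges the growth for the factor $(-A)^{-\alpha}$. The converse implication is obtained in \cite{Wakaiki2022} from Plancherel's theorem, a duality argument, and interpolation.

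We give a proof for all $1\leq p<\infty$ that uses none of these three stages as a quoted result and never leaves $\mathbb{C}_+$. Assume \eqref{eq:decay}, and put $R\coloneqq R(\lambda,A)$ and $u\coloneqq\|(-A)^{-\alpha}R\|$. We show in a few lines each that
\[
\|R\|\leq K(1+|\lambda|)^\alpha+\tfrac12\|R\|
\qquad\text{and}\qquad
u^{\alpha+1}\leq K(1+u)^\alpha ,
\]
with $K$ independent of $\lambda\in\mathbb{C}_+$. The second inequality follows from the first by the moment inequality, and it forces $u$ to be bounded. This is the case $p=1$, and the moment inequality turns it into the case of general $p$. The converse reduces to one chain of inequalities, without adjoints, followed by the moment inequality.

The theorems in this paper are known; our contribution is the shorter proof. Several of its ideas also have predecessors. The first inequality above is the argument of Batty and Duyckaerts \cite[Proposition~1.3]{Batty2008}, moved from $i\mathbb{R}$ to $\mathbb{C}_+$, where the existence of the resolvent is automatic; see also \cite[Theorem~6.10]{Batty2016} and \cite[Theorem~2.4]{Seifert2016}. Paunonen \cite{Paunonen2014} and Seifert \cite[Lemma~3.9]{Seifert2016} used the moment inequality to cancel resolvent growth near a finite spectral point, treating the integer and fractional parts of $\alpha$ separately. The second inequality above needs no such separation, and we have not seen it elsewhere. The origins of the converse argument are given before Proposition~\ref{prop:converse}.

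Section~\ref{sec:prelim} states the standard facts that we use. Section~\ref{sec:domain} contains the proof of Wakaiki's theorem and deduces the Borichev--Tomilov theorem. Section~\ref{sec:range}, which is not needed for the main proof, adapts the method to orbits starting in the range of $A$.

\subsection*{Notation}
All spaces are complex and nonzero, and $\mathcal{L}(X)$ is the algebra of bounded linear operators on $X$. The symbols $D(A)$, $\sigma(A)$, and $\varrho(A)$ stand for the domain, spectrum, and resolvent set of $A$. We put $R(\lambda,A)\coloneqq(\lambda I-A)^{-1}$ and $\mathbb{C}_+\coloneqq\{\lambda\in\mathbb{C}:\re\lambda>0\}$. For a bounded semigroup, $c\coloneqq\sup_{t\geq0}\|T(t)\|$. The notation $f\lesssim g$ means that $f\leq Kg$ for a constant $K$ that may depend on the fixed operators and exponents, but not on $\lambda$, $\eta$, $t$, $\tau$, or $x$.

\section{Preliminaries}
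\label{sec:prelim}

\subsection{Fractional powers and the moment inequality}
An operator $B\in\mathcal{L}(X)$ on a Banach space $X$ is called {\em sectorial} if $(-\infty,0)\subset\varrho(B)$ and $\sup_{s>0}\|s(sI+B)^{-1}\|<\infty$. Its fractional powers $B^\gamma$, $\gamma\geq0$, are bounded, satisfy $B^\beta B^\gamma=B^{\beta+\gamma}$ and $B^0=I$, and commute with every bounded operator that commutes with $B$. If $A$ generates a bounded $C_0$-semigroup and $0\in\varrho(A)$, then $B\coloneqq-A^{-1}$ is sectorial and $B^\gamma=(-A)^{-\gamma}$. These facts can be found in \cite[Chapter~3]{Haase2006}.

The only estimate for fractional powers that we need is the classical moment inequality \cite[Proposition~6.6.4]{Haase2006}; see also \cite[Theorem~II.5.34]{Engel2000}.

\begin{proposition}
Let $B\in\mathcal{L}(X)$ be a sectorial operator on a Banach space $X$, and let $0<\beta<\gamma$. Then there is $L>0$ such that
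$\|B^\beta x\|\leq L\|x\|^{1-\beta/\gamma}\|B^\gamma x\|^{\beta/\gamma}$ for all $x\in X$.
\end{proposition}

Replacing $x$ by $Sx$ and taking the supremum over the unit ball gives
\begin{equation}
\label{eq:moment}
\|B^\beta S\|\leq L\,\|S\|^{1-\beta/\gamma}\,\|B^\gamma S\|^{\beta/\gamma},\qquad S\in\mathcal{L}(X).
\end{equation}
For $\beta=0$ and $\beta=\gamma$, this holds trivially with $L=1$.

\subsection{The Laplace integral and Plancherel's theorem}
Let $A$ generate a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on a Banach space $X$. Then $\mathbb{C}_+\subset\varrho(A)$, and
\begin{equation}
\label{eq:laplace}
R(\lambda,A)^{j+1}x=\int_0^\infty t^je^{-\lambda t}T(t)x\,dt
\end{equation}
for $\lambda\in\mathbb{C}_+$, $x\in X$, and $j\in\{0,1\}$; see \cite[Section~II.1]{Engel2000}. In particular, $\|R(\lambda,A)\|\leq c/\re\lambda$. For $j=0$ and $t>0$, the part of the integral over $[t,\infty)$ equals $e^{-\lambda t}T(t)R(\lambda,A)x$, so that
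\begin{equation}
\label{eq:split}
\|R(\lambda,A)\|\leq ct+\|T(t)R(\lambda,A)\|.
\end{equation}
If $X$ is a Hilbert space, then \eqref{eq:laplace} and Plancherel's theorem \cite[Theorem~1.8.2]{Arendt2001} give
\begin{equation}
\label{eq:plancherel}
\int_0^\infty\|t^je^{-\xi t}T(t)x\|^2\,dt
=\frac1{2\pi}\int_{-\infty}^\infty\|R(\xi+i\eta,A)^{j+1}x\|^2\,d\eta
\end{equation}
for $\xi>0$, $x\in X$, and $j\in\{0,1\}$.

\section{Polynomial decay of orbits starting in the domain}
\label{sec:domain}
The following is \cite[Theorem~3.1]{Wakaiki2022}.

\begin{theorem}
\label{thm:main}
Suppose that $A$ generates a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on a Hilbert space $X$ and that $0\in\varrho(A)$. Let $\alpha>0$ and $1\leq p<\infty$. Then {\em (i)} and {\em (ii)} are equivalent:
\begin{enumerate}[\em (i)]
\item $\|T(t)A^{-1}\|=O(t^{-1/\alpha})$ as $t\to\infty$.
\item $(-A)^{-\alpha/p}$ satisfies the $p$-Weiss condition for $A$.
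\end{enumerate}
\end{theorem}

The proof also yields the characterization on the imaginary axis from \cite[Theorem~2.4]{Borichev2010}.

\begin{corollary}
\label{cor:BT}
Suppose that $A$ generates a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on a Hilbert space and that $i\mathbb{R}\subset\varrho(A)$. For $\alpha>0$, the estimate \eqref{eq:decay} holds if and only if $\|R(i\eta,A)\|=O(|\eta|^\alpha)$ as $|\eta|\to\infty$.
\end{corollary}

We start with two lemmas that hold in every Banach space. In their proofs, $B\coloneqq-A^{-1}$ and $R\coloneqq R(\lambda,A)$ for $\lambda\in\mathbb{C}_+$. Applying $B$ to $(\lambda I-A)R=I$ gives
\begin{equation}
\label{eq:identity}
R+\lambda BR=B,
\end{equation}
and each lemma uses this identity once.

\begin{lemma}
\label{lem:growth}
Let $A$ generate a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on a Banach space, let $0\in\varrho(A)$, and let $\alpha>0$. If \eqref{eq:decay} holds, then
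\begin{equation}
\label{eq:growth}
\|R(\lambda,A)\|\lesssim(1+|\lambda|)^\alpha,\qquad\lambda\in\mathbb{C}_+.
\end{equation}
\end{lemma}

\begin{proof}
Since the semigroup is bounded, there is $M>0$ such that $\|T(t)B\|\leq Mt^{-1/\alpha}$ for all $t>0$. By \eqref{eq:identity}, $T(t)R=T(t)B(I-\lambda R)$. Hence \eqref{eq:split} gives
\[
\|R\|\leq ct+Mt^{-1/\alpha}\big(1+|\lambda|\,\|R\|\big).
\]
For $t\coloneqq\big(2M(1+|\lambda|)\big)^\alpha$, the last term is at most $(1+\|R\|)/2$. Thus $\|R\|\leq 2ct+1$, which proves \eqref{eq:growth}.
\end{proof}

The conclusion of the next lemma goes back to \cite[Lemma~1.1]{Huang1999} and \cite[Lemma~3.2]{Latushkin2001}; see \cite{Rozendaal2018} for more general versions.

\begin{lemma}
\label{lem:cancel}
Let $A$ generate a bounded $C_0$-semigroup on a Banach space, let $0\in\varrho(A)$, and let $\alpha>0$. If \eqref{eq:growth} holds, then
\[
\sup_{\lambda\in\mathbb{C}_+}\|(-A)^{-\alpha}R(\lambda,A)\|<\infty.
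\]
\end{lemma}

\begin{proof}
Put $u\coloneqq\|B^\alpha R\|$. We have $\|B^{\alpha+1}R\|\leq\|B\|u$, and multiplying \eqref{eq:identity} by $B^\alpha$ gives $|\lambda|\,\|B^{\alpha+1}R\|\leq\|B^{\alpha+1}\|+u$. Adding these inequalities, we obtain
\[
(1+|\lambda|)\,\|B^{\alpha+1}R\|\lesssim1+u.
\]
Now \eqref{eq:moment} with $(\beta,\gamma)=(\alpha,\alpha+1)$ and \eqref{eq:growth} yield
\[
u^{\alpha+1}\lesssim\|R\|\,\|B^{\alpha+1}R\|^\alpha
\lesssim\Big((1+|\lambda|)\,\|B^{\alpha+1}R\|\Big)^\alpha
\lesssim(1+u)^\alpha.
\]
If $u\geq1$, the right-hand side is at most $(2u)^\alpha$. Hence $u\lesssim1$.
\end{proof}

The converse is the only place where the inner product is needed. Our use of Plancherel's theorem follows \cite[Theorem~4.7]{Batty2016} and \cite[Proposition~3.5]{Wakaiki2022}. We replace the duality argument there by the observation that the norm of an orbit can grow by at most the factor $c$. This device is familiar from proofs of Datko's theorem, and it appears in \cite[Proposition~3.6]{Wakaiki2022} and in the proof of the Gearhart--Pr\"uss theorem in \cite{DellOro2022}. The final interpolation step is that of \cite[Proposition~3.1]{Batkai2006}.

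\begin{proposition}
\label{prop:converse}
Let $A$ generate a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on a Hilbert space $X$, and let $B\in\mathcal{L}(X)$ be a sectorial operator that commutes with every $T(t)$. Let $\alpha>0$ and $1\leq p<\infty$. If $B^{\alpha/p}$ satisfies the $p$-Weiss condition for $A$, then $\|T(t)B\|=O(t^{-1/\alpha})$ as $t\to\infty$.
\end{proposition}

\begin{proof}
The operator $C\coloneqq B^{\alpha/p}$ commutes with the semigroup and hence with the resolvent. Let $x\in X$ and $\tau>0$. For $0\leq t\leq\tau$, we have $\|T(\tau)Cx\|\leq c\|T(t)Cx\|$ and $e^{-t/\tau}\geq e^{-1}$. Using this, then \eqref{eq:plancherel}, the Weiss condition, and \eqref{eq:plancherel} again, we find that
\begin{align*}
\frac{\tau^3}{3e^2c^2}\,\|T(\tau)Cx\|^2
&\leq\int_0^\infty\|te^{-t/\tau}T(t)Cx\|^2\,dt\\
&=\frac1{2\pi}\int_{-\infty}^\infty\|CR(\tau^{-1}+i\eta,A)^2x\|^2\,d\eta\\
&\lesssim\frac{\tau^{2-2/p}}{2\pi}\int_{-\infty}^\infty\|R(\tau^{-1}+i\eta,A)x\|^2\,d\eta\\
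&=\tau^{2-2/p}\int_0^\infty\|e^{-t/\tau}T(t)x\|^2\,dt
\;\leq\;\frac{c^2}{2}\,\tau^{3-2/p}\|x\|^2.
\end{align*}
Thus $\|T(\tau)C\|\lesssim\tau^{-1/p}$. Fix an integer $n$ such that $\gamma\coloneqq n\alpha/p\geq1$. Since $B^\gamma T(t)=(T(t/n)C)^n$, the inequality \eqref{eq:moment} with $\beta=1$ gives
\[
\|BT(t)\|\lesssim\|T(t)\|^{1-1/\gamma}\,\|T(t/n)C\|^{n/\gamma}\lesssim t^{-n/(p\gamma)}=t^{-1/\alpha}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B\coloneqq-A^{-1}$. If (i) holds, then $\|B^\alpha R(\lambda,A)\|\lesssim1$ on $\mathbb{C}_+$ by Lemmas~\ref{lem:growth} and~\ref{lem:cancel}. Therefore \eqref{eq:moment} gives
\begin{equation}
\label{eq:allp}
\|B^{\alpha/p}R(\lambda,A)\|
\lesssim\|R(\lambda,A)\|^{1-1/p}\,\|B^\alpha R(\lambda,A)\|^{1/p}
\lesssim\frac1{(\re\lambda)^{1-1/p}},
\end{equation}
which is (ii). The converse is Proposition~\ref{prop:converse}.
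\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:BT}]
If \eqref{eq:decay} holds, then the bound of Lemma~\ref{lem:growth} extends to $i\mathbb{R}$ by continuity of the resolvent. Conversely, the growth assumption and continuity give $\|R(i\eta,A)\|\lesssim(1+|\eta|)^\alpha$ for all $\eta\in\mathbb{R}$. For $\lambda=\xi+i\eta\in\mathbb{C}_+$, the resolvent identity shows that
\[
\|R(\lambda,A)\|=\big\|\big(I-\xi R(\lambda,A)\big)R(i\eta,A)\big\|\leq(1+c)\|R(i\eta,A)\|.
\]
Hence \eqref{eq:growth} holds, and \eqref{eq:decay} follows from Lemma~\ref{lem:cancel} and Proposition~\ref{prop:converse} with $B=-A^{-1}$ and $p=1$.
\end{proof}

\section{Polynomial decay of orbits starting in the range}
\label{sec:range}
We now drop the assumption $0\in\varrho(A)$ and consider $B\coloneqq-A(I-A)^{-k}$ with $k\in\{1,2\}$. When $A$ generates a bounded $C_0$-semigroup, this operator is bounded and sectorial, and $B^\gamma=(-A)^\gamma(I-A)^{-k\gamma}$ for $\gamma>0$; see Lemma~3.2, Theorem~3.7, and Remark~3.8 of \cite{Batty2016}. The next result is \cite[Theorem~3.3]{Wakaiki2022}, where it is stated for $0\in\sigma(A)$ and the case $p=1$ is taken from Sections~6--8 of \cite{Batty2016}.

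\begin{theorem}
\label{thm:zero}
Suppose that $A$ generates a bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on a Hilbert space. Let $\alpha\geq1$, $1\leq p<\infty$, and $k\in\{1,2\}$. Then {\em (i)} and {\em (ii)} are equivalent:
\begin{enumerate}[\em (i)]
\item $\|T(t)A(I-A)^{-k}\|=O(t^{-1/\alpha})$ as $t\to\infty$.
\item $(-A)^{\alpha/p}(I-A)^{-k\alpha/p}$ satisfies the $p$-Weiss condition for $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:converse} shows that (ii) implies (i). Assume (i), and choose $M>0$ such that $\|T(t)B\|\leq Mt^{-1/\alpha}$ for all $t>0$. Write $R\coloneqq R(\lambda,A)$ and $u\coloneqq\|B^\alpha R\|$. By the computation \eqref{eq:allp}, it suffices to prove that $u\lesssim1$ on $\mathbb{C}_+$. Since $\|R\|\leq c/\re\lambda$, we may assume that $0<\re\lambda\leq1/2$.

We first find a substitute for \eqref{eq:identity}. Put
\[
J\coloneqq R(1,A),\qquad z\coloneqq\frac1{1-\lambda},\qquad b\coloneqq(1-z)z^{k-1}.
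\]
Then $B=(I-J)J^{k-1}$, $|z|\leq2$, and $0<|b|\leq6$. The operator $B-bI$ equals $-(J-zI)$ if $k=1$ and $(I-zI-J)(J-zI)$ if $k=2$. Moreover, $(J-zI)R=-zJ$ by the resolvent identity. Therefore
\begin{equation}
\label{eq:E}
BR=bR+E,\qquad\text{where }\|E\|\lesssim1.
\end{equation}

From \eqref{eq:split} and \eqref{eq:E}, we obtain
\[
|b|\,\|R\|\leq c|b|t+Mt^{-1/\alpha}\|R\|+c\|E\|.
\]
The choice $t\coloneqq(2M/|b|)^\alpha$ gives $\|R\|\lesssim|b|^{-\alpha}+|b|^{-1}\lesssim|b|^{-\alpha}$, because $\alpha\geq1$ and $|b|\leq6$. Multiplying \eqref{eq:E} by $B^{\alpha-1}$ and using \eqref{eq:moment} with $(\beta,\gamma)=(\alpha-1,\alpha)$, we get
\[
u\lesssim|b|\,\|B^{\alpha-1}R\|+1
\lesssim|b|\,\|R\|^{1/\alpha}u^{1-1/\alpha}+1
\lesssim u^{1-1/\alpha}+1.
\]
If $u\geq1$, this gives $u^{1/\alpha}\lesssim1$. Hence $u\lesssim1$.
\end{proof}

\end{document}
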